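\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\gamma}
\newcommand{\ep}{\epsilon}

\title{\textbf{Exact Equilibrium from Out-of-Equilibrium Trade:\\ A Solvable Ongoing Market of Complementary Goods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\setlength{\parskip}{.1in}\setlength{\parindent}{0in}

\noindent Can sellers who watch only their own warehouses bring a Fisher market to equilibrium while trade is going on? Cole and Fleischer, and then Cheung, Cole and Rastogi, showed that in certain markets they can, if demand is a deterministic flow, price steps are small, and warehouses never run empty.

We give a stochastic ongoing market that can be solved exactly. Shoppers arrive as a Poisson process. Each follows a shopping list until she has spent an exponentially distributed budget or an item runs out. Each price is a nonincreasing function of its seller's stock. If the equilibrium prices are positive, and each price falls below its equilibrium value at large stocks, then there is a steady state in which:
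\begin{itemize}
\item the stocks of the different goods are independent;
\item every shopper's basket has exactly the distribution it would have at the equilibrium prices;
\item every seller whose rule prevents stock-outs posts exactly the equilibrium price on average.
\end{itemize}
This holds however sharply prices react and however large the shoppers are. The aggregate demands covered are precisely the completely monotone ones. They include those of all complementary CES markets and all Leontief markets.

In nondegenerate markets, long-run purchases converge to the equilibrium allocation from almost every initial stock. For prices inversely proportional to stocks and randomized starts, we prove two rates: a polynomial bound for time-averaged prices, which covers every complementary CES market, and, when each good has some single-item shoppers, exponential convergence in law at a rate independent of the number of goods.
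\end{abstract}

\section{Introduction}\label{sec:intro}

This paper takes up the study of ongoing markets, which were introduced in~\cite{CF} and extended to complementary goods in~\cite{CCR}. The question behind those papers is why a market with no auctioneer should be found at or near its equilibrium.

In the classical tatonnement nothing is traded until the prices are right. In an ongoing market, buyers trade at whatever prices are posted, warehouses absorb the imbalances, and each seller adjusts her price using only her own sales and stock. The known analyses of this model treat demand as a deterministic flow and show that cautious price updates make the imbalances die out.

When buyers are individuals who arrive at random, the imbalances never die out. Every purchase moves stocks and prices, and essentially every trade takes place at the wrong prices. One would then expect equilibrium theory to be only an approximation, good when buyers are small and sellers react gently. Strong complementarity should make matters worse, since a shortage of one good disrupts the sales of the others.

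We show that for a large class of markets of complementary goods, with Poisson arrivals and exponential budgets, the equilibrium allocation is obtained with no error at all.

\subsection{The Market Problem}\label{sec:problem}

{\bf The List Market}~
There are $n$ divisible goods, and good $i$ is supplied at a rate of $w_i>0$ units per day. A \emph{list} is a curve $\g:[0,\infty)\to\R^n_+$ whose coordinates are nondecreasing and satisfy $\sum_i\g_i(\theta)=\theta$. It gives the order and the proportions in which a shopper acquires goods. She wants to get as far along it as she can, so her utility for a basket $y$ is $\max\{\theta:\g(\theta)\le y\}$. A ray is a Leontief utility. A curved list can put necessities before luxuries.

Shoppers arrive as a Poisson process, $\nu$ per day. Their lists are drawn independently from an arbitrary distribution. Their budgets are independent of everything else and exponentially distributed with mean $\tau$. The daily supply of money is $M=\nu\tau$. A group with daily income $b$ is represented by shoppers arriving at rate $b/\tau$.

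At fixed prices $q>0$, a shopper with budget $B$ buys the basket $\g(\Theta)$ for which $q\cdot\g(\Theta)=B$. Thus $\Pr[\Theta\ge\theta\mid\g]=e^{-q\cdot\g(\theta)/\tau}$. We write $\E^q$ for expectation under this law of $(\g,\Theta)$. The daily demand is
\begin{equation}\label{eq:demand}
x_i(q)=\nu\,\E^q[\g_i(\Theta)]=\nu\,\E\int_0^\infty e^{-q\cdot\g(\theta)/\tau}\,\g_i'(\theta)\,d\theta ,
\end{equation}
and it satisfies $q\cdot x(q)=M$. The excess demand is $z(q)=x(q)-w$. Prices $p^*$ are an \emph{equilibrium} if $z(p^*)=0$.

\smallskip\noindent
{\bf The Ongoing List Market}~
Seller $i$ holds a stock $v_i\ge0$, which grows at rate $w_i$. She chooses a nonincreasing \emph{price rule} $\psi_i:(0,\infty)\to[0,\infty)$, and at all times her price is $p_i=\psi_i(v_i)$. The price follows the stock during a sale too, so taking $y\le v$ from the warehouses costs
$$\sum_i\int_{v_i-y_i}^{v_i}\psi_i(u)\,du .$$
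An arriving shopper takes $\g(\Theta)$, where $\Theta$ is the largest $\theta$ for which $\g(\theta)$ is both in stock and affordable. We call this a \emph{trip}. We place no cap on the stocks, and bound the capacity actually used in Theorem~\ref{th:warehouse}.

\begin{assumption}\label{ass:main}
There is an equilibrium $p^*$ with $p_i^*>\lim_{u\to\infty}\psi_i(u)$ for all $i$.
\end{assumption}

If every $\psi_i$ tends to $0$, this says only that the equilibrium prices are positive, and the sellers need to know nothing about the market.

\smallskip\noindent{\bf Notation}~
We let $s_i=p_i^*w_i$ be the equilibrium spending on good $i$, so $\sum_is_i=M$. The time-averaged prices are $\bar p(T)=\frac1T\int_0^Tp(t)\,dt$, and $e_i$ is the $i$-th unit vector.

\subsection{Our Contribution}

Our main result (Theorem~\ref{th:steady}) gives a steady state of this market in closed form. In it, a shopper's basket has exactly the distribution it would have if the prices were fixed at $p^*$ and nothing were ever out of stock. Three effects cancel: the randomness of the prices she finds, her own impact on them, and the stock-outs. The sellers' rules, and in particular their step sizes, have no influence on the allocation. We also prove the following.
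\begin{enumerate}
\item In every nondegenerate list market, long-run purchases converge to the equilibrium allocation from almost every initial stock.
\item For the rule $p_i=K_i/v_i$ and randomized starts there are explicit rates, with no bound on the step size. They require an elasticity condition or some single-item shoppers, but any positive amount of either suffices.
\item A demand function obeying Walras' law comes from a list market if and only if it is completely monotone. This includes CES demand for every $\rho\le0$, and demand with strong income effects.
\item If buyers with arbitrary concave homogeneous utilities choose their lists in advance, the stable outcomes are exactly the positive equilibria of their Fisher market. This result allows substitutes, but it concerns steady states only.
\end{enumerate}

The proof splits each stock into a random floor and an exponentially distributed slack. After this split, a trip is just a race among exponential variables. The resulting identity has a weighted form that holds at non-equilibrium price vectors too, and this form yields the convergence of time averages.

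\subsection{Roadmap}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:results} states the results, with examples, and compares them with earlier work. Section~\ref{sec:analysis} contains the analysis for list markets, and Section~\ref{sec:mixed} treats buyers who choose their lists. The appendix proves an entropy inequality and the characterization of list demands.

\section{Preliminaries}\label{sec:prelim}

A price rule is a tatonnement: the price rises when sales outrun supply and falls otherwise. Our running example is the \emph{constant-value rule}
\begin{equation}\label{eq:rule}
\psi_i(v_i)=K_i/v_i,\qquad K_i\ge0,
\end{equation}
under which the stock, valued at the current price, is always worth $K_i$. For $K_i>0$ it gives $dp_i/p_i=-dv_i/v_i$. This is a multiplicative tatonnement whose step size is the reciprocal of the number of days' supply in stock. A small $K_i$ means a violent reaction.

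For a general rule, define
$$F_i(u)=\exp\Big(\frac1\tau\int_1^u\psi_i\Big)\quad(u>0),\qquad F_i(0)=\lim_{u\downarrow0}F_i(u),\qquad F_i(u)=0\quad(u<0).$$
Then $F_i$ is nondecreasing, and continuous except possibly at $0$. The rule is \emph{protective} if $F_i(0)=0$. In that case the whole stock has infinite cost, so the warehouse never runs empty. Rule~\eqref{eq:rule} is protective when $K_i>0$.

Call $q$ \emph{admissible} if $q_i>\lim_{u\to\infty}\psi_i(u)$ for all $i$. For such $q$ define the probability densities
\begin{equation}\label{eq:pi}
\pi^q_i(u)=\frac{1}{Z_i}F_i(u)\,e^{-q_iu/\tau}\quad(u\ge0),\qquad \pi^q(v)=\prod_i\pi_i^q(v_i),
\end{equation}
where $Z_i$ is the normalizing constant. We write $\pi=\pi^{p^*}$. We identify a density with its measure, and write $\mu(h)=\int h\,d\mu$.

Under rule~\eqref{eq:rule}, $\pi_i^q$ is the Gamma law with shape $k_i=1+K_i/\tau$ and rate $q_i/\tau$. The mean of $\pi_i$ is then $v_i^*=(K_i+\tau)/p_i^*$. We let $R=\max_iv_i^*/w_i$ be the largest mean stock, measured in days of supply.

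\begin{definition}
The market is \emph{nondegenerate} if no hyperplane through the origin contains almost every list.
\end{definition}

\begin{definition}
Let $0<\alpha\le1$. The market is \emph{$\alpha$-elastic} if $q_i^\alpha x_i(q)$ is a log-convex function of $q$ for every $i$.
\end{definition}

In an $\alpha$-elastic market every price elasticity is at least $\alpha$. Indeed, $q_i^\alpha x_i\le Mq_i^{\alpha-1}$ is convex in $q_i$ and bounded as $q_i\to\infty$, so it is nonincreasing in $q_i$.

\begin{definition}
Suppose that rule~\eqref{eq:rule} is used, and let $f\ge2$. The start is \emph{$f$-bounded} if $v(0)$ lies in $\prod_i[v_i^*/f,fv_i^*]$ and has a density bounded by $\prod_i(f/v_i^*)$.
\end{definition}

For instance, the initial stocks could be independent, each uniform on a subinterval of length $v_i^*/f$.

\section{Our Results}\label{sec:results}

\subsection{Markets with Complementary Goods}

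Theorems~\ref{th:steady}--\ref{th:warehouse} concern ongoing list markets that satisfy Assumption~\ref{ass:main}.

\begin{theorem}\label{th:steady}
The product distribution $\pi$ is stationary for the stocks. In this steady state:
\begin{enumerate}[(a)]
\item The list and basket of a shopper arriving at any given time have exactly the joint distribution that they have at the fixed prices $p^*$.
\item The mean price of good $i$ is $p_i^*-\tau\pi_i(0)$. If its rule is protective, this is exactly $p_i^*$.
\end{enumerate}
\end{theorem}

The prices need not be concentrated. Under rule~\eqref{eq:rule}, the variance of $p_i/p_i^*$ is $\tau/(K_i-\tau)$ when $K_i>\tau$, and it is infinite when $0<K_i\le\tau$.

\begin{theorem}\label{th:conv}
Suppose that the market is nondegenerate and that $v(0)$ has a density.
\begin{enumerate}[(a)]
\item For every bounded measurable $\phi$, the sum of $\phi(\g,\Theta)$ over the trips in $[0,T]$, divided by $T$, converges almost surely to $\nu\,\E^{p^*}[\phi]$. For every measurable set of lists, the average daily purchases of the shoppers with those lists converge almost surely to their demand at $p^*$.
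\item If all the rules are protective, then $\bar p(T)\to p^*$ almost surely.
\item If all the rules are everywhere positive, then $\Pr[v(t)\in V]\to\pi(V)$ for every Borel set $V$.
\end{enumerate}
\end{theorem}

Next come the rates.

\begin{theorem}\label{th:rate}
Suppose that the market is $\alpha$-elastic, that the sellers use rule~\eqref{eq:rule} with arbitrary $K_j>0$, and that the start is $f$-bounded. Let $0<\eta,\ep\le1$. For each good $i$ and each
$$T\ \ge\ \frac{16}{\alpha\,\eta^2s_i}\Big(6fRM+\tau\ln\frac2\ep\Big),$$
we have $|\bar p_i(T)-p_i^*|\le\eta p_i^*$ with probability at least $1-\ep$.
\end{theorem}

A \emph{single-item shopper} for good $i$ is one whose list is $\g(\theta)=\theta e_i$. We write $D(\cdot\|\cdot)$ for relative entropy and $\mu_t$ for the law of $v(t)$.

\begin{theorem}\label{th:entropy}
Suppose that the sellers use rule~\eqref{eq:rule} with arbitrary $K_i\ge0$, and that the single-item shoppers for each good $i$ bring $b_i>0$ money per day. Then, whatever the other shoppers' lists,
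$$D(\mu_t\|\pi)\le e^{-\lambda t}D(\mu_0\|\pi),\qquad\text{where }\ \lambda=\min_i\frac{b_i}{K_i+\tau}.$$
From an $f$-bounded start, $\mu_t$ is within total variation distance $\eta$ of $\pi$ after $\frac1\lambda\ln(3fR\nu/\eta^2)$ days. Already for $n=1$, the first inequality fails if $\lambda$ is replaced by a larger constant.
\end{theorem}

Thus if a fraction $\alpha$ of the equilibrium spending on each good comes from single-item shoppers, the rate is at least $\alpha/R$, for any number of goods.

\begin{theorem}\label{th:warehouse}
Suppose that the sellers use rule~\eqref{eq:rule} and that $\mu_0\le A\pi$. With probability at least $1-\ep$, throughout the first $T$ days,
$$v_i\ \le\ w_i+2v_i^*+\frac{2\tau}{p_i^*}\ln\frac{A(T+1)}{\ep}.$$
One can take $A=1$ in the steady state, and $\tau\ln A=5fRM$ for an $f$-bounded start.
\end{theorem}

Some growth with $\ln T$ is unavoidable, because the longest gap between arrivals grows logarithmically.

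Finally, we identify the aggregate demands to which these theorems apply. A smooth function $h$ on $(0,\infty)^n$ is \emph{completely monotone} if $(-1)^m\partial_{j_1}\cdots\partial_{j_m}h\ge0$ for all $m\ge0$ and all $j_1,\dots,j_m$.

\begin{theorem}\label{th:char}
Fix any $\tau>0$. Let $x:(0,\infty)^n\to\R^n$ satisfy $q\cdot x(q)=M>0$ for all $q$. Then $x$ is the demand of a list market with mean budget $\tau$ if and only if every $x_i$ is completely monotone.
\end{theorem}

For $m=1$ the condition says that demand curves slope downward and that all pairs of goods are complements. Complete monotonicity extends this to derivatives of all orders.

\subsubsection{Example Scenario: CES Demand with Any $\rho\le0$}

A buyer with budget $b$ and utility $(\sum_ja_jy_j^\rho)^{1/\rho}$, where $-\infty<\rho\le0$, has $\sigma=1/(1-\rho)\in(0,1]$ and demand
$$y_i=\frac{b\,a_i^\sigma q_i^{-\sigma}}{\sum_ja_j^\sigma q_j^{1-\sigma}}=b\,a_i^\sigma q_i^{-\sigma}\int_0^\infty\prod_j\exp\big(-t\,a_j^\sigma q_j^{1-\sigma}\big)\,dt .$$
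(The case $\rho=0$ is Cobb-Douglas.) Each exponential factor is completely monotone, as is $q_i^{\alpha-\sigma}$ for $\alpha\le\sigma$. Complete monotonicity is preserved by products and mixtures, and it implies log-convexity.

So the aggregate demand of any complementary CES market coincides, at all prices, with that of a list market. This market is $\alpha$-elastic, with $\alpha$ the smallest $\sigma$ among the buyers, and hence nondegenerate (see Lemma~\ref{lem:monotone}). The individual shoppers follow lists; it is their aggregate that is CES.

\subsubsection{Example Scenario: Leontief Buyers and No Prices}

Let shoppers of type $\ell$ arrive at rate $\nu_\ell$ and want goods in the proportions $a^\ell\in\R^n_+$, and let every price be zero. Budgets now play no role. Each shopper simply takes the largest multiple of $a^\ell$ that is in stock.

Suppose that the $a^\ell$ span $\R^n$, and that the Leontief Fisher market with budgets $\nu_\ell$ has positive equilibrium prices $p^*$. Take $\tau=1$. By Theorem~\ref{th:steady}, the stationary stocks are independent exponentials with rates $p_i^*$. By Theorem~\ref{th:conv}(a), from almost every start, type $\ell$ obtains $y_\ell a^\ell$ per day in the long run, where $y_\ell=\nu_\ell/(p^*\cdot a^\ell)$. By Eisenberg's theorem~\cite{Eis}, this $y$ solves
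$$\max\ \sum_\ell\nu_\ell\ln y_\ell\qquad\text{subject to}\qquad\sum_\ell y_\ell a^\ell\le w .$$
So first-come, first-served grabbing maximizes the Nash welfare exactly.

\subsection{Markets with Mixtures of Substitutes and Complements}

Now consider a Fisher market whose buyers have daily budgets $b_\ell$ and utilities $u_\ell$. We assume that each $u_\ell$ is continuous, concave, nondecreasing, homogeneous of degree one and not identically zero. This covers linear utilities and nested CES utilities of any depth.

Let shoppers of type $\ell$ arrive at rate $b_\ell/\tau$. Each writes her list before she learns her budget or sees the stocks. A \emph{profile} specifies a distribution of lists for each type. We call it \emph{stable at $q>0$} if $q$ is an equilibrium of the resulting list market and, for each $\ell$, almost every list used by type $\ell$ maximizes the expected value of $u_\ell$ for a trip made in the steady state $\pi^q$.

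\begin{theorem}\label{th:mixed}
Suppose that every $\psi_i$ tends to $0$, and let $q>0$. Some profile is stable at $q$ if and only if $q$ is an equilibrium price vector of the Fisher market. For any such profile, the mean daily purchases in the steady state form an equilibrium allocation.
\end{theorem}

We make no claim about how buyers would arrive at a stable profile.

\subsection{Comparison to Prior Work}

\cite{CF} treated ongoing markets of substitutes. For complements, \cite{CCR} required the price elasticities to exceed half the largest income elasticity, which for CES utilities means $\rho>-1$. Convergence for all complementary CES markets and for Leontief markets was then proved using a convex potential, in~\cite{CCD} for synchronous updates and in~\cite{CC18} for asynchronous ones. Warehouses were added for complementary CES markets in~\cite{CC14}. All these results concern deterministic demand and bounded step sizes, and none allows stock-outs.

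Our theorems do not subsume theirs. Their prices change at discrete times, whereas ours follow the stock continuously. Their warehouses have fixed capacity, and a market satisfying the elasticity bounds of~\cite{CCR} need not be completely monotone. Also, our proofs depend on the Poisson arrivals and, when prices are charged, on the exponential budgets.

Fisher markets with randomly arriving linear buyers were studied in~\cite{JY}, which bounds regret and capacity violation. With random arrivals, tatonnement is a stochastic approximation method. At a constant step size, such methods generally have a stationary mean that misses the solution by an amount of the order of the step size, quadratic objectives being the standard exception~\cite{DDB}. For protective rules, Theorem~\ref{th:steady}(b) gives a nonlinear family with no such bias.

The closest technical precedents come from queueing theory. Networks with negative customers~\cite{Gel}, state-dependent signals~\cite{HNT} and string transitions~\cite{SY} have product-form steady states, with parameters that solve nonlinear traffic equations. A trip is a continuous analogue of a string transition, and the product form in Theorem~\ref{th:steady} belongs to this family. What is new, to our knowledge, is that budget-constrained trade has this structure, that its traffic equations are the market-clearing equations, and that the allocation is exactly the competitive one. Product forms also appear in heavy-traffic limits of networks that are run by proportional fairness~\cite{KKLW}; there the fair allocation is imposed, whereas here it is the outcome.

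We use three further ideas from elsewhere. Prices that move with inventory during a sale are familiar from automated market makers~\cite{Han}. That a decreasing density of budgets makes aggregate demand monotone is due to Hildenbrand~\cite{Hil}. Lemma~\ref{lem:sdpi} is the Gamma case of an inequality of Kamath and Nair for sums of i.i.d.\ variables~\cite{KN}.

\section{The Analysis for Complementary Goods}\label{sec:analysis}

\subsection{The Steady State}

We first compute the effect of one trip on $\pi^q$, for any admissible $q$. We then show that the inflow of goods undoes this effect when $q=p^*$.

Define a measure on $[0,\infty)$ by
\begin{equation}\label{eq:hat}
\hat\pi_i^q(du)=\frac{\tau}{q_iZ_i}\,e^{-q_iu/\tau}\,dF_i(u),
\end{equation}
where $dF_i$ includes an atom of size $F_i(0)$ at $0$. By Fubini's theorem it is a probability measure. Let $\pi^{q,i}$ be the product $\pi^q$ with its $i$-th factor replaced by $\hat\pi_i^q$. For a bounded measurable weight $g(\g,\theta)\ge0$, define the weighted demand
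$$x_i^g(q)=\nu\,\E\int_0^\infty g(\g,\theta)\,e^{-q\cdot\g(\theta)/\tau}\,\g_i'(\theta)\,d\theta .$$
Then $x^1=x$, and
\begin{equation}\label{eq:walras}
q\cdot x^g(q)=M\,\E^q[g].
\end{equation}

\begin{lemma}\label{lem:trip}
Let $q$ be admissible. Suppose that a shopper finds stocks $v\sim\pi^q$, independent of her list and budget. Then for every measurable $h\ge0$,
$$\nu\,\E\big[g(\g,\Theta)\,h(v-\g(\Theta))\big]=\sum_i\frac{q_i\,x_i^g(q)}{\tau}\;\pi^{q,i}(h).$$
In particular, $(\g,\Theta)$ has the same law as at the fixed prices $q$.
\end{lemma}

\begin{proof}
Fix the list $\g$. Since the budget is exponential,
$$\Pr[\Theta\ge\theta\mid v]=\prod_i\frac{F_i(v_i-\g_i(\theta))}{F_i(v_i)} .$$
This also accounts for stock-outs, as $F_i$ vanishes on negative arguments.

Given $v$, draw independent \emph{floors} $U_i\in[0,v_i]$ with $\Pr[U_i\le u]=F_i(u)/F_i(v_i)$, and define the \emph{slacks} $X_i=v_i-U_i$. The product above equals $\Pr[\g(\theta)\le X\mid v]$. So, without changing the joint law of $(v,\Theta)$, we may take
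$$\Theta=\max\{\theta:\g(\theta)\le X\}.$$
The joint law of $(U_i,v_i)$, on $0\le u\le v_i$, is
$$\frac{F_i(v_i)e^{-q_iv_i/\tau}}{Z_i}\,dv_i\cdot\frac{dF_i(u)}{F_i(v_i)}=\hat\pi_i^q(du)\cdot\frac{q_i}{\tau}e^{-q_i(v_i-u)/\tau}\,dv_i .$$
Hence the floors and slacks are $2n$ independent variables, with $U_i\sim\hat\pi_i^q$ and $X_i$ exponential of rate $q_i/\tau$.

Let $\theta_i=\sup\{\theta:\g_i(\theta)\le X_i\}$, so that $\Theta=\min_i\theta_i$. The $\theta_i$ are independent, and $\Pr[\theta_i\ge\theta]=e^{-q_i\g_i(\theta)/\tau}$ is absolutely continuous in $\theta$. So the minimum is almost surely attained by a single good, and
$$\Pr[\Theta=\theta_i\in d\theta]=\frac{q_i}{\tau}\,\g_i'(\theta)\,e^{-q\cdot\g(\theta)/\tau}\,d\theta .$$
Condition on $\Theta=\theta_i=\theta$. The remaining slack of good $i$ is $0$. For $j\ne i$ we have learned only that $X_j\ge\g_j(\theta)$, so by memorylessness the remaining slacks are independent exponentials with their original rates. The floors are unaffected. The new stocks therefore have law $\pi^{q,i}$, whatever the value of $\theta$.

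Multiplying by $g$, integrating over $\theta$ and $\g$, and summing over $i$ gives the identity. The last assertion follows from~\eqref{eq:walras} on taking $h=1$.
\end{proof}

The next lemma is the center of the analysis. Theorem~\ref{th:steady} needs only the case $q=p^*$, $g=1$.

\begin{lemma}\label{lem:master}
Let $q$ be admissible, let $x^g(q)>0$, and put $\zeta=x^g(q)-w$. Suppose that $\zeta_i=0$ for every good whose rule is not protective. Define
$$W_T=\prod_{\text{trips in }[0,T]}g(\g,\Theta)\;\cdot\;\exp\Big(-\frac1\tau\int_0^T\big[\zeta\cdot p(t)+q\cdot w-M\big]\,dt\Big).$$
If $v(0)\sim\pi^q$, then $\E[W_T\,h(v(T))]\le\pi^q(h)$ for all $T\ge0$ and all measurable $h\ge0$.
\end{lemma}

\begin{proof}
We use two operators on measures. The operator $S_t$ moves a point $v$ to $v+wt$ and multiplies its mass by
$$\exp\Big(-\frac1\tau\int_0^t\sum_i\big[\zeta_i\psi_i(v_i+w_is)+q_iw_i\big]ds\Big)=\prod_ie^{-q_iw_it/\tau}\Big(\frac{F_i(v_i)}{F_i(v_i+w_it)}\Big)^{\zeta_i/w_i}.$$
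It describes a weighted interval with no arrivals, since the probability $e^{-\nu t}$ of such an interval cancels the factor $e^{Mt/\tau}$ in $W$. It is a tensor product of one-dimensional operators $S^i_t$. The operator $J$ describes a weighted trip:
$$(\mu J)(h)=\nu\int\E\big[g(\g,\Theta)\,h(v-\g(\Theta))\mid v\big]\,\mu(dv).$$
By Lemma~\ref{lem:trip}, $\pi^qJ=\sum_ic_i\pi^{q,i}$, where $c_i=q_ix_i^g(q)/\tau$.

\medskip\noindent\textbf{Step 1:} We show that for each good,
\begin{equation}\label{eq:oned}
\pi_i^q=\pi_i^qS^i_t+c_i\int_0^t\hat\pi_i^qS^i_s\,ds .
\end{equation}
Let $\beta=x_i^g(q)/w_i=1+\zeta_i/w_i>0$. By~\eqref{eq:pi}, the density of $\pi_i^qS^i_t$ at $u>0$ is
$$\frac{e^{-q_iu/\tau}}{Z_i}\,F_i(u)^{1-\beta}\,F_i(u-w_it)^{\beta}.$$
In the second term, mass that starts at $a$ is moved to $u=a+w_is$. Using~\eqref{eq:hat} and changing variables from $s$ to $u$, we find that its density is
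$$\frac{e^{-q_iu/\tau}}{Z_i}\,F_i(u)^{1-\beta}\int_{(u-w_it,\,u]}\beta F_i(a)^{\beta-1}\,dF_i(a).$$
By hypothesis, either $\beta=1$ or $F_i$ is continuous. In both cases the integral equals $F_i(u)^\beta-F_i(u-w_it)^\beta$. The two densities therefore add up to $\pi_i^q(u)$.

\medskip\noindent\textbf{Step 2:} Let $h(v)=\prod_ih_i(v_i)$, with each $h_i$ bounded. By~\eqref{eq:oned}, the function $t\mapsto(\pi_i^qS_t^i)(h_i)$ is absolutely continuous, with derivative $-c_i(\hat\pi_i^qS_t^i)(h_i)$. By the product rule, $(\pi^qS_t)(h)$ has derivative $-\sum_ic_i(\pi^{q,i}S_t)(h)=-(\pi^qJS_t)(h)$. Such functions $h$ determine a finite measure, so
\begin{equation}\label{eq:renewal}
\pi^q=\pi^qS_t+\int_0^t\pi^qJS_{t-s}\,ds .
\end{equation}

\medskip\noindent\textbf{Step 3:} Let $m^N_t(h)$ be the expectation of $W_t\,h(v(t))$ on the event that fewer than $N$ trips occur in $[0,t]$. Then $m_t^0=0$. Conditioning on the time of the last trip gives
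$$m^{N+1}_t=\pi^qS_t+\int_0^tm^N_sJS_{t-s}\,ds .$$
By~\eqref{eq:renewal} and induction, $m_t^N\le\pi^q$ for all $N$ and $t$. Now let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steady}]
Take $q=p^*$ and $g=1$. Then $\zeta=0$ and $q\cdot w=M$, so $W_T=1$. By Lemma~\ref{lem:master}, the law of $v(T)$ is at most $\pi$. Both are probability measures, so they are equal.

An arrival at time $t$ is independent of the past, so the shopper finds stocks with law $\pi$. Part (a) now follows from Lemma~\ref{lem:trip}.

For (b), note that $dF_i=\psi_iF_i\,du/\tau$ on $(0,\infty)$. So the probability measure $\hat\pi_i^{p^*}$ consists of the density $\psi_i\pi_i/p_i^*$ and an atom $\tau\pi_i(0)/p_i^*$ at $0$. Hence $\pi_i(\psi_i)+\tau\pi_i(0)=p_i^*$.
\end{proof}

\subsection{Convergence}

Taking $g=1$ and $q\ne p^*$ shows that the average prices are very unlikely to lie on the wrong side of $q$.

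\begin{lemma}\label{lem:side}
Suppose that all the rules are protective, $q$ is admissible, and $\mu_0\le A\pi^q$. Then for all $a,T>0$,
$$\Pr\Big[(q-\bar p(T))\cdot z(q)\ge\frac{\tau(\ln A+a)}{T}\Big]\le e^{-a}.$$
\end{lemma}

\begin{proof}
Since $x(p^*)>0$, \eqref{eq:demand} gives $x(q)>0$. With $g=1$ we have $\zeta=z(q)$ and $q\cdot w-M=-q\cdot z(q)$. So $W_T=\exp\big(\frac T\tau(q-\bar p(T))\cdot z(q)\big)$. Lemma~\ref{lem:master} gives $\E[W_T]\le A$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
As $q\cdot\g(\theta)\ge\theta\min_iq_i$, we may differentiate~\eqref{eq:demand} under the integral. For $\xi\ne0$,
$$-\sum_{i,j}\xi_i\xi_j\,\partial_jx_i(q)=\frac\nu\tau\,\E\int_0^\infty e^{-q\cdot\g/\tau}(\xi\cdot\g)(\xi\cdot\g')\,d\theta=\frac{\nu}{2\tau}\,\E^q\big[(\xi\cdot\g(\Theta))^2\big],$$
which is positive by nondegeneracy. So the Jacobian of $x$ is invertible.

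Each $\pi^q$ has a positive density on the open orthant. Hence an event that is almost sure when $v(0)\sim\pi^q$ is almost sure for every start that has a density.

\medskip\noindent\textbf{Part (a).} Let $g=e^{\ep\phi}$. By the implicit function theorem, for small $|\ep|$ there is an admissible $q=q(\ep)$ with $x^g(q)=w$, and $q(\ep)\to p^*$ as $\ep\to0$. Then $\zeta=0$, and by~\eqref{eq:walras},
$$\frac{q\cdot w-M}{\tau}=\nu\,\E^q[e^{\ep\phi}-1]=\ep\nu\,\E^{p^*}[\phi]+o(\ep).$$
Let $\Sigma_T$ be the sum of $\phi$ over the trips in $[0,T]$. Starting from $\pi^q$, we have $\E[W_T]\le1$. By the Borel--Cantelli lemma, almost surely $W_T\le T^2$ for all large integers $T$. Hence
$$\limsup_T\ \ep\,\Sigma_T/T\le\ep\nu\,\E^{p^*}[\phi]+o(\ep).$$
This extends to real $T$, as there are $o(T)$ trips in $[T,T+1]$. Letting $\ep$ tend to $0$ along a positive and along a negative sequence proves the first assertion.

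For the second, fix a good $i$ and a set of lists. By truncating $\g_i(\Theta)$, we see that the $\liminf$ of the average daily purchases of this set is at least its demand at $p^*$. The same holds for the complementary set. The two demands add up to $w_i$, while total purchases by time $T$ are at most $v_i(0)+w_iT$. So both averages converge to the demands.

\medskip\noindent\textbf{Part (b).} By the inverse function theorem, for small $\delta>0$ there are admissible $q^\pm$ with $z(q^\pm)=\pm\delta e_i$, and $q^\pm\to p^*$ as $\delta\to0$. Apply Lemma~\ref{lem:side} with $\mu_0=\pi^{q^\pm}$ and $a=2\ln T$. By Borel--Cantelli, almost surely
$$q_i^+\le\liminf\bar p_i(T)\le\limsup\bar p_i(T)\le q_i^-$$
along the integers. The same holds along the reals, because $T\bar p_i(T)$ is nondecreasing. Let $\delta\to0$.

\medskip\noindent\textbf{Part (c).} Let $h_t=d\mu_t/d\pi$. By approximation in total variation, we may assume that $h_0$ is bounded. The same bound then holds for every $h_t$. In the stationary process, $h_{t+s}(v(s))=\E[h_t(v(0))\mid v(s)]$. So the norm of $h_t$ in $L^2(\pi)$ is nonincreasing, and
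$$\E\big[(h_t(v(0))-h_{t+1}(v(1)))^2\big]=\|h_t\|^2-\|h_{t+1}\|^2\to0 .$$
Let $(H_0,H_1)$ be any weak limit point of $(h_t,h_{t+1})$ as $t\to\infty$. Then $H_0(v(0))=H_1(v(1))$ almost surely. It suffices to show that $H_0$ is constant, for then $h_t\to1$ weakly.

The event of no arrival in $[0,1]$ shows that $H_0(v)=H_1(v+w)$ for almost every $v>0$. Now consider the event of exactly one arrival. Since prices are positive, given $v(0)=v$ and $\g$, the variable $\Theta$ has a positive density on $\{\theta:\g(\theta)<v\}$. Hence, for almost every $\g$ and $\theta$,
$$H_0(v)=H_1(v+w-\g(\theta))=H_0(v-\g(\theta))\qquad\text{for almost every }v>\g(\theta).$$
Let $H(u)$ be the average of $H_0(u+y)$ over $y$, with respect to a smooth density compactly supported in the open orthant. Then $H$ is smooth. For almost every $\g$, we have $H(u+\g(\theta))=H(u)$ for all $u>0$ and all $\theta$. Differentiating in $\theta$ gives $\nabla H(v)\cdot\g'(\theta)=0$ for all $v>\g(\theta)$.

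By nondegeneracy, some $n$ of these vectors $\g'(\theta)$ span $\R^n$. So $H$ is constant on a translate of the orthant. Also, some finite sum of the vectors $\g(\theta)$ is strictly positive, and adding it to $u$ does not change $H(u)$. Hence $H$ is constant. As the smooth density was arbitrary, $H_0$ is constant too.
\end{proof}

\subsection{The Rate for Time-Averaged Prices}

Here we make the proof of Theorem~\ref{th:conv}(b) quantitative. Let $\Delta(r)=r-1-\ln r\ge0$. For $q>0$, put $r_j=q_j/p_j^*$ and $\Phi(q)=\sum_js_j\Delta(r_j)$.

\begin{lemma}\label{lem:monotone}
In an $\alpha$-elastic market, $(p^*-q)\cdot z(q)\ge\alpha\,\Phi(q)$ for all $q>0$. In particular, the market is nondegenerate.
\end{lemma}

\begin{proof}
Using $q\cdot x(q)=p^*\cdot w=M$ and $t-1\ge\ln t$,
$$(p^*-q)\cdot z(q)=\sum_is_i\Big(\frac{x_i(q)}{w_i}-1\Big)+\sum_is_i(r_i-1)\ \ge\ \sum_is_i\ln\frac{x_i(q)}{w_i}+\sum_is_i(r_i-1).$$
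The convex function $\ln x_i+\alpha\ln q_i$ lies above its tangent at $p^*$. That is,
$$\ln\frac{x_i(q)}{w_i}\ \ge\ \alpha\Delta(r_i)+\frac1{w_i}\sum_j\partial_jx_i(p^*)\,(q_j-p_j^*).$$
Multiply by $s_i$ and sum over $i$. Differentiating $q\cdot x(q)=M$ gives $\sum_ip_i^*\partial_jx_i(p^*)=-w_j$. So the last terms add up to $-\sum_js_j(r_j-1)$, which proves the inequality.

If almost every list were orthogonal to some $\xi\ne0$, then~\eqref{eq:demand} would give $z(p^*+t\xi)=0$ for small $t$. This contradicts the inequality.
\end{proof}

\begin{lemma}\label{lem:start}
Suppose that rule~\eqref{eq:rule} is used and the start is $f$-bounded. Then for every $q>0$ we have $\mu_0\le A\pi^q$, where $\tau\ln A=fR\,(5M+2\Phi(q))$.
\end{lemma}

\begin{proof}
Fix a good and drop its index. Let $y=v/v^*\in[1/f,f]$, so that $qv/\tau=kry$. Since $\Gamma(k)\le k^ke^{1-k}$ for $k\ge1$,
$$\pi^q(v)=\frac{(kry)^ke^{-kry}}{v\,\Gamma(k)}\ \ge\ \frac{e^{-1-k\Delta(ry)}}{fv^*}.$$
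Using $r\le2\Delta(r)+2$,
$$\Delta(ry)\le\Delta(r)+(f-1)r+\ln f\le2f\Delta(r)+3f .$$
Also $1+2\ln f\le2f$. So the ratio of $f/v^*$ to $\pi^q(v)$ is at most $\exp\big(kf(2\Delta(r)+5)\big)$. Multiply over the goods, and use $\tau k_j=p_j^*v_j^*\le Rs_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The set $C=\{q>0:\Phi(q)\le s_i\eta^2/12\}$ is compact and convex. As $\Delta(1+t)\ge t^2/3$ for $|t|\le\frac12$, every $q\in C$ has $|q_i-p_i^*|\le\eta p_i^*/2$.

Let $\delta=\alpha\eta/8$, fix a sign, and put $y(q)=z(q)\mp\delta w_ie_i$. By Lemma~\ref{lem:monotone}, on the boundary of $C$,
$$(p^*-q)\cdot y(q)\ \ge\ \frac{\alpha s_i\eta^2}{12}-\frac{\alpha s_i\eta^2}{16}\ >\ 0 .$$
By Brouwer's theorem, some $q\in C$ is the projection of $q+y(q)$ onto $C$. This $q$ satisfies $(p^*-q)\cdot y(q)\le0$. So it is an interior point, and hence $y(q)=0$. We have found $q^\pm\in C$ with $z(q^\pm)=\pm\delta w_ie_i$.

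By Lemma~\ref{lem:start}, we may apply Lemma~\ref{lem:side} to both points with $\tau\ln A=6fRM$ and $a=\ln(2/\ep)$. With probability at least $1-\ep$, for both signs,
$$\pm\delta w_i\,\big(q_i^\pm-\bar p_i(T)\big)\ \le\ \frac{6fRM+\tau\ln(2/\ep)}{T}\ \le\ \frac{\delta\eta s_i}{2}.$$
Thus $q_i^+-\eta p_i^*/2\le\bar p_i(T)\le q_i^-+\eta p_i^*/2$, and the theorem follows.
\end{proof}

\subsection{Exponential Convergence}

Because $\pi$ is stationary, no shopper can increase the relative entropy. Because $\pi$ is a product, the single-item shoppers suffice to reduce it at a fixed rate.

Under rule~\eqref{eq:rule}, a single-item shopper for good $i$ multiplies $v_i$ by an independent factor $\xi$ with $\Pr[\xi\le t]=t^{k_i-1}$ on $[0,1]$. (If $k_i=1$, then $\xi=0$.) Let $Q_i$ denote this Markov kernel. The following lemma is proved in Appendix~\ref{app:sdpi}.

\begin{lemma}\label{lem:sdpi}
For every probability measure $\mu$ on $(0,\infty)$ with $D(\mu\|\pi_i)<\infty$, we have $D(\mu Q_i\|\pi_iQ_i)\le(1-1/k_i)\,D(\mu\|\pi_i)$.
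\end{lemma}

We also need to know that a delivery made before the shopper arrives does not weaken this contraction.

\begin{lemma}\label{lem:factor}
For $c>0$, the kernel $v\mapsto\xi(v+c)$ equals the kernel $v\mapsto\xi v$ followed by another Markov kernel.
\end{lemma}

\begin{proof}
Let $\kappa=k_i-1$. The case $\kappa=0$ is trivial. Otherwise, given $u=\xi v$, output $u+c$ with probability $u/(u+c)$, and with the remaining probability output $\xi'(u+c)$, where $\xi'$ is a fresh copy of $\xi$. For $0<y<v+c$ put $y'=\max\{y-c,0\}$. The output is at most $y$ with probability
$$\Big(\frac{y'}v\Big)^\kappa+\int_{y'}^v\frac{\kappa u^{\kappa-1}}{v^\kappa}\cdot\frac{c}{u+c}\Big(\frac{y}{u+c}\Big)^\kappa du
=\Big(\frac{y'}v\Big)^\kappa+\Big(\frac yv\Big)^\kappa\Big[\Big(\frac u{u+c}\Big)^\kappa\Big]_{y'}^v .$$
This equals $(y/(v+c))^\kappa$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
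We may assume that $D=D(\mu_0\|\pi)$ is finite. Let $D_i$ be the expected relative entropy, with respect to $\pi_i$, of the conditional law of $v_i(0)$ given all the other stocks. Since $\pi$ is a product, the chain rule writes $D$ as a sum of similar terms, in which $v_i(0)$ is conditioned only on the earlier stocks. By convexity, conditioning on more can only increase each term. So $\sum_iD_i\ge D$. The chain rule and Lemma~\ref{lem:sdpi} also give
$$D(\mu_0Q_i\|\pi Q_i)\le D-D_i/k_i .$$

Let $\omega$ record the arrival times and lists in $[0,t]$, and let $P_\omega$ be the kernel from $v(0)$ to $v(t)$ given $\omega$. Then $\mu_t=\E[\mu_0P_\omega]$, and by Theorem~\ref{th:steady}, $\pi=\E[\pi P_\omega]$. By joint convexity,
$$D(\mu_t\|\pi)\le\E\big[D(\mu_0P_\omega\|\pi P_\omega)\big].$$
By the data processing inequality, the quantity in brackets is always at most $D$. With probability $(b_i/\tau)\,te^{-\nu t}$, $\omega$ consists of just one single-item shopper for good $i$. In that case, by Lemma~\ref{lem:factor}, $P_\omega$ is $Q_i$ followed by another kernel, so the quantity is at most $D-D_i/k_i$. As $\tau k_i=K_i+\tau$,
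$$D(\mu_t\|\pi)\le D-te^{-\nu t}\sum_i\frac{b_iD_i}{K_i+\tau}\le(1-\lambda te^{-\nu t})\,D .$$
Applying this to $N$ consecutive intervals of length $t/N$, and letting $N\to\infty$, gives the factor $e^{-\lambda t}$.

For an $f$-bounded start, Lemma~\ref{lem:start} with $q=p^*$ gives $D\le5fR\nu$. The total variation bound then follows from Pinsker's inequality.

Finally, let $n=1$ and start from $\pi^q$ with $q=p^*/L$, so that $D=k\Delta(L)$. The mean stock $m(t)$ satisfies $m'=w-\lambda m$, so $m(t)/v^*=1+(L-1)e^{-\lambda t}$. Among all laws with mean $m$, the one closest to $\pi$ in relative entropy is the exponential tilt of $\pi$ with that mean. Hence $D(\mu_t\|\pi)\ge k\Delta(m(t)/v^*)$. As $L\to\infty$, the ratio of this lower bound to $D$ tends to $e^{-\lambda t}$.
\end{proof}

\subsection{Bounds on the Warehouse Sizes}

\begin{proof}[Proof of Theorem~\ref{th:warehouse}]
By stationarity, $\mu_t\le A\pi$ for all $t$. Under $\pi$, the expectation of $e^{p_i^*v_i/(2\tau)}$ is $2^{k_i}$, and $p_i^*v_i^*/\tau=k_i$. So at any fixed time,
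$$\Pr\big[v_i>2v_i^*+2\tau a/p_i^*\big]\le A\,2^{k_i}e^{-k_i-a}\le Ae^{-a}.$$
Put $a=\ln(A(T+1)/\ep)$ and take a union bound over the integer times in $[0,T]$. Within a day the stock grows by at most $w_i$. The value of $A$ for an $f$-bounded start is given by Lemma~\ref{lem:start} with $q=p^*$.
\end{proof}

\noindent{\bf Comment.}
A market with finite warehouses evolves exactly as ours does until a warehouse first overflows. Suppose that all the capacities are as in Theorem~\ref{th:warehouse}. Then any statement about the first $T$ days carries over to the finite market, with an additional failure probability of at most $n\ep$.

\section{Markets with Mixtures of Substitutes and Complements}\label{sec:mixed}

Lemma~\ref{lem:trip} holds for any list, including one that nobody else uses. So a shopper who contemplates a different list faces, in distribution, the fixed prices $q$.

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
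Let $\hat u_\ell=\max\{u_\ell(y):y\ge0,\ q\cdot y=1\}>0$, and let
$$C_\ell=\{y\ge0:u_\ell(y)\ge\hat u_\ell\,(q\cdot y)\}.$$
This is a closed convex cone. It consists of the baskets that are optimal for their cost at prices $q$.

Consider a trip made when the stocks have law $\pi^q$. By Lemma~\ref{lem:trip}, whatever the list, the basket $Y$ satisfies $\E[q\cdot Y]=\tau$. So $\E[u_\ell(Y)]\le\tau\hat u_\ell$, with equality if and only if $Y\in C_\ell$ almost surely. Any ray in $C_\ell$ attains equality. Hence a list is optimal exactly when its basket lies in $C_\ell$ almost surely.

Suppose that a profile is stable at $q$. The mean daily purchases of type $\ell$ are $(b_\ell/\tau)\E[Y]$. This vector lies in $C_\ell$ and costs $b_\ell$, so it is an optimal bundle for buyer $\ell$. By Theorem~\ref{th:steady}(a), these vectors sum to $x(q)=w$. Together with $q$, they therefore form an equilibrium of the Fisher market.

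Conversely, let $q>0$ be an equilibrium price vector with bundles $y^\ell$. Each $y^\ell$ lies in $C_\ell$ and costs $b_\ell$. Give type $\ell$ the ray through $y^\ell$ as her list. Her demand at $q$ is then $y^\ell$, so $q$ is an equilibrium of the list market, and every list in use is optimal.
\end{proof}

\appendix

\section{The Entropy Inequality}\label{app:sdpi}

\begin{proof}[Proof of Lemma~\ref{lem:sdpi}]
Write $k=k_i$. The case $k=1$ is trivial, so let $k>1$. Under a measure $P$, let $(Y_t)_{0\le t\le k}$ be a Gamma process with $Y_k\sim\pi_i$. For $0<s<t\le k$, the ratio $Y_s/Y_t$ has the Beta$(s,t-s)$ law and is independent of $(Y_t,Y_k)$. In particular, $Y_{k-1}/Y_k$ has the law of $\xi$.

Define $\tilde P$ by $d\tilde P/dP=(d\mu/d\pi_i)(Y_k)$. This change of measure preserves the law of each such ratio and its independence from $(Y_t,Y_k)$. So $Y_{k-1}$ has law $\pi_iQ_i$ under $P$ and law $\mu Q_i$ under $\tilde P$.

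Cut $[0,k]$ into $N$ equal intervals. The increments of $Y$ over them are i.i.d.\ under $P$ and exchangeable under $\tilde P$. Let $d_m$ be the relative entropy of the first $m$ increments, so that $d_0=0$ and $d_N=D(\mu\|\pi_i)$.

By the chain rule, $d_{m+1}-d_m$ is the conditional relative entropy of increment $m+1$ given increments $1,\dots,m$. Dropping increment $1$ from the conditioning cannot increase it, and by exchangeability the result is $d_m-d_{m-1}$. So $d_m$ is convex in $m$, and $d_m\le(m/N)\,d_N$.

Take $m=\lceil N(k-1)/k\rceil$ and $t=mk/N\ge k-1$. Then $Y_t$ is the sum of the first $m$ increments, and $Y_{k-1}$ is obtained from $Y_t$ by the same kernel under $P$ and $\tilde P$. By data processing,
$$D(\mu Q_i\|\pi_iQ_i)\le d_m\le\frac mN\,D(\mu\|\pi_i).$$
Let $N\to\infty$.
\end{proof}

\section{The Characterization of List Demands}

We use two known theorems.
\begin{itemize}
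\item \emph{The Bernstein--Bochner theorem}~\cite{Boc}. A function on $(0,\infty)^n$ is completely monotone if and only if it is the Laplace transform of a nonnegative measure on $\R^n_+$.
\item \emph{The superposition principle}~\cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}. Let $u$ be a bounded Borel vector field on $\R^n$. Let $(m^\theta)$ be a Borel family of probability measures that solves $\partial_\theta m^\theta+\mathrm{div}(u\,m^\theta)=0$ in the sense of distributions on a bounded interval. Then, after a change on a null set of $\theta$, the family is weakly continuous, and there is a random absolutely continuous curve $\g$ with $\g(\theta)\sim m^\theta$ for all $\theta$ and $\g'=u(\g)$ almost everywhere.
\end{itemize}
By concatenating curves over consecutive unit intervals, the second theorem extends to $[0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{th:char}]
Formula~\eqref{eq:demand} exhibits a list demand as a Laplace transform, so it is completely monotone.

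Conversely, let $\nu=M/\tau$ and write $x_i(q)=\nu\int e^{-q\cdot y/\tau}m_i(dy)$, where the $m_i$ are nonnegative measures on $\R^n_+$. The identity $q\cdot x(q)=M$ becomes
\begin{equation}\label{eq:div}
\sum_ia_i\int e^{-a\cdot y}\,m_i(dy)=1\qquad\text{for all }a>0.
\end{equation}
Let $m=\sum_im_i$ and $u_i=dm_i/dm$. We may assume that $u\ge0$ and $\sum_iu_i=1$ everywhere. Write $|y|=\sum_iy_i$.

Taking $a=(s,\dots,s)$ in~\eqref{eq:div} gives $\int e^{-s|y|}dm=1/s$. So the image of $m$ under $y\mapsto|y|$ is Lebesgue measure on $[0,\infty)$. Hence $m=\int_0^\infty m^\theta\,d\theta$, where $m^\theta$ is a probability measure on the simplex $\{y\ge0:|y|=\theta\}$.

Fix a nonnegative integer vector $a$, and let $h(y)=e^{-a\cdot y}$. Applying~\eqref{eq:div} to $a+(s,\dots,s)$ gives
$$\int_0^\infty e^{-s\theta}\big[s\,m^\theta(h)-m^\theta(u\cdot\nabla h)\big]\,d\theta=1\qquad\text{for all }s>0.$$
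By the uniqueness of Laplace transforms, for almost every $\theta$,
$$m^\theta(h)=h(0)+\int_0^\theta m^t(u\cdot\nabla h)\,dt .$$
There are countably many such $h$. Their linear span consists of the polynomials in $e^{-y_1},\dots,e^{-y_n}$, which is dense in $C^1$ on compact sets. So, outside a single null set of $\theta$, the identity holds for every $C^1$ function $h$. Thus $(m^\theta)$ solves the continuity equation with velocity $u$, and its weakly continuous version starts from the point mass at $0$.

The superposition principle now gives a random curve with $\g(0)=0$ and $\g'=u(\g)$. Since $u\ge0$ and $\sum_iu_i=1$, this curve is a list. Finally,
$$\nu\,\E\int_0^\infty e^{-q\cdot\g(\theta)/\tau}\g_i'(\theta)\,d\theta=\nu\int e^{-q\cdot y/\tau}u_i(y)\,m(dy)=x_i(q).$$
So $x$ is the demand of this list market.
\end{proof}

\end{document}
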